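\documentclass[11pt]{article}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\favg}{f_{\mathrm{avg}}}
\newcommand{\cavg}{c_{\mathrm{avg}}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\sub}{\preccurlyeq}

\title{Adaptive Submodularity under Noise:\\ A Constant Number of Rounds Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy
\maketitle

\begin{abstract}
Adaptive submodularity is the standard condition under which greedy sequential decision making is near optimal. Esfandiari, Karbasi and Mirrokni showed that a policy choosing $k$ of $n$ items can nearly keep the greedy guarantee with $O(\log n\log k)$ rounds of observations, and that $\Omega(\log n)$ rounds can be necessary. Their hard instance has exact observations. In this paper, we ask how many rounds are needed when observations are noisy. We call a prior $\lambda$-noisy if, within the first $3k$ observations, further evidence never lowers the probability of an outcome by more than a factor $\lambda$. This covers noisy tests of an arbitrary hidden hypothesis. We prove that for every adaptive monotone submodular utility, the greedy policy with batches of a fixed size achieves a $1-1/e-\eps$ approximation to the optimal fully sequential policy in $O(\lambda/\eps^2)$ rounds, independently of $n$ and $k$. A single round loses only a factor $O(\lambda)$. To complement this, we show that every constant approximation requires $\Omega(\lambda/\log\lambda)$ rounds. We also treat minimum cost coverage. The main tool is a decoupling lemma, which finds many independent samples of a noisy prior inside a single run of a policy.
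\end{abstract}

\section{Introduction}

In active learning, medical diagnosis and experimental design, a decision maker runs tests and uses their results to decide what to test next. Waiting for results is often the main expense, so tests are run in batches. How much is lost by batching depends on the prior. If outcomes are independent and the utility is submodular, one batch is within a constant factor of the best sequential policy \cite{AN16}. If outcomes are correlated and the utility is adaptive submodular \cite{GK11}, then $O(\log n\log k)$ batches suffice and $\Omega(\log n)$ can be necessary, as shown by Esfandiari, Karbasi and Mirrokni \cite{EKM21}.

The lower bound of \cite{EKM21} hides a partition of the items into bags, and each observation reveals a whole bag without error. Real tests make errors. One might expect this not to matter, since a policy can repeat a test and take a majority vote. We show that it matters a great deal. Adaptive submodularity constrains every subset of the observations, including a subset on which the noise happens to imitate a different state of the world. These constraints are so strong that the noise level alone bounds the number of rounds.

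\subsection{Notations}
We follow \cite{GK11,EKM21}. The ground set $E$ has $n$ items, and $\Omega$ is a finite set of outcomes. A random realization $\Phi:E\to\Omega$ is drawn from a known prior $p$, and $\Phi_A$ is its restriction to $A\subseteq E$. A \emph{partial realization} $\psi$ assigns outcomes to a set $\dom(\psi)$ of $|\psi|$ items. We only consider partial realizations of positive probability. We write $\psi\sub\chi$ if $\chi$ extends $\psi$, and $p_e(\omega|\psi)=\Pr[\Phi(e)=\omega\mid\psi\sub\Phi]$.

The utility $f$ is a nonnegative function of partial realizations. The expected marginal benefit of $e$ is
\[
\Delta(e|\psi)=\sum_{\omega}p_e(\omega|\psi)\,\big[f(\psi\cup\{(e,\omega)\})-f(\psi)\big],
\]
which is $0$ for $e\in\dom(\psi)$. Throughout, $f$ is \emph{adaptive monotone} and \emph{adaptive submodular}, that is,
\begin{equation}\label{eq:as}
\Delta(e|\psi)\ \ge\ \Delta(e|\chi)\ \ge\ 0\qquad\text{for all $e$ and all }\psi\sub\chi .
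\end{equation}
We do not assume that $f$ is monotone or submodular on individual realizations.

A possibly randomized policy $\pi$ selects a set $S(\pi,\Phi)$. Its value is $\favg(\pi)=\E[f(\Phi_{S(\pi,\Phi)})]$ and its cost is $\cavg(\pi)=\E|S(\pi,\Phi)|$. If $e_j$ is its $j$-th item and $\psi_{j-1}$ lists the outcomes of the earlier ones, then
\begin{equation}\label{eq:sum}
\favg(\pi)=f(\emptyset)+\E\sum_j\Delta(e_j|\psi_{j-1}).
\end{equation}
The policy $\pi@\pi'$ runs $\pi$ and then runs $\pi'$ afresh. By \eqref{eq:sum}, $\favg(\pi'@\pi)=\favg(\pi@\pi')\ge\favg(\pi)$.

The expected gain of a batch $A$ after observing $\psi$ is
\[
F_\psi(A)=\E[f(\psi\cup\Phi_A)\mid\psi\sub\Phi]-f(\psi),\qquad F=F_\emptyset .
\]
We have $F_\psi(A\cup\{e\})-F_\psi(A)=\E[\Delta(e|\psi\cup\Phi_A)\mid\psi\sub\Phi]$, which is the \emph{semi-adaptive value} of \cite{EKM21}. By \eqref{eq:as}, $F_\psi$ is a monotone submodular set function.

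\subsection{Problem Formulation}
In \emph{maximization}, a policy may select at most $k$ items and aims to maximize $\favg$. In \emph{minimum cost coverage}, it must reach utility $Q$ on every realization and aims to minimize $\cavg$. An \emph{$r$-round policy} selects at most $r$ batches, and sees the outcomes of a batch only after selecting all of it. The benchmark $\pi^*$ is always an optimal fully sequential policy. We measure noise as follows.

\begin{definition}[Noisy Prior]\label{def:noisy}
Let $\lambda\ge1$. The prior is \emph{$\lambda$-noisy up to horizon $h$} if
\[
p_e(\omega|\chi)\ \ge\ p_e(\omega|\psi)/\lambda
\]
for all $\psi\sub\chi$ with $|\chi|<h$, all $e\notin\dom(\chi)$ and all $\omega\in\Omega$.
\end{definition}

The main example is a hidden hypothesis with an arbitrary distribution, observed through conditionally independent tests. If every outcome has probability at least $\alpha$ under every hypothesis, the prior is $(1/\alpha)$-noisy up to every horizon. This holds for binary tests that err with probability $\alpha\le1/2$. Such priors can be very far from product distributions, and the tests may identify the hypothesis with overwhelming confidence. A finite horizon admits further examples. For instance, every $h$-wise independent prior is $1$-noisy up to horizon $h$.

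\subsection{Our Contributions}
We study the following question.
\begin{quote}
How many rounds of observations does adaptive submodular optimization need when the observations are noisy?
\end{quote}
For maximization with priors that are $\lambda$-noisy up to horizon $3k$, we determine the answer up to a factor $\log\lambda$.
\begin{itemize}
\item The greedy policy with batches of a fixed size achieves $1-1/e-\eps$ in $O(\lambda/\eps^2)$ rounds, and $\Omega(\min\{1,r/\lambda\})$ in $r$ rounds (Theorem~\ref{thm:max} and Corollary~\ref{cor:rounds}). Thus constant noise removes both the $\Omega(\log n)$ lower bound of \cite{EKM21} and their obstacle to fixed batch sizes.
\item Under any matroid constraint of rank $k$, a non-adaptive policy is within a factor $15\lambda$ of the optimum (Corollary~\ref{cor:matroid}). This gap can be $\Omega(\sqrt\lambda)$ already for binary tests (Proposition~\ref{prop:one}).
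\item Every constant approximation requires $\Omega(\lambda/\log\lambda)$ rounds, even with unlimited computation and adaptive batch sizes (Theorem~\ref{thm:hard}).
\item For minimum cost coverage with a prior that is $\lambda$-noisy up to every horizon, $O(\lambda\log(nQ/\eta))$ expected rounds give an $O(\log(nQ/\eta))$ approximation (Theorem~\ref{thm:cover}). Here $\eta$ is the gap between $Q$ and the next smaller utility value. The bound of \cite{EKM21} is $O(\log n\log(nQ/\eta))$ rounds.
\end{itemize}

\section{Related Work}
Golovin and Krause \cite{GK11} introduced adaptive submodularity and proved that the sequential greedy policy achieves $1-1/e$. Noisy tests were among its first applications \cite{GKR10}. The batch greedy policy that we analyze is due to Chen and Krause \cite{CK13}, whose main benchmark is the best policy with the same batch size. Esfandiari, Karbasi and Mirrokni \cite{EKM21} compete with the sequential optimum by ending a batch when a quantity called the information gap becomes small. They also show that batches of a fixed size $b$ can be limited to a ratio $O(\log^2b/b)$. Tang and Yuan \cite{TY21} extend semi-adaptive policies to non-monotone utilities and knapsack constraints, with $O(\log n\log k)$ batches for a cardinality constraint under an additional assumption. We know of no earlier round bound for adaptive submodular utilities in terms of the noise level.

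For independent outcomes and submodular utilities, the adaptivity gap is $e/(e-1)$ under a matroid constraint \cite{AN16} and $2$ under prefix-closed constraints \cite{BSZ19}. As in \cite{AN16}, we compare a policy with a random set that has proportional marginals. Round bounds for stochastic submodular cover are given in \cite{AAK19,GGN21}. They depend on $Q$ or, for correlated outcomes, on the number of scenarios.

The work closest to our one-round bound is that of Tang \cite{Tang19}. He defines a degree of independence $\kappa$ and shows that a non-adaptive policy achieves roughly $1-e^{-\kappa/2}$ under a matroid constraint. He also proves a related bound for prefix-closed constraints. His results give a gap $O(\lambda)$ when conditioning on any set of items changes outcome probabilities by at most a factor $\lambda$. They require $f$ to be a monotone submodular function on all subsets of $E\times\Omega$, which neither implies nor follows from \eqref{eq:as}. They do not address how further rounds recover the lost factor.

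Our decoupling lemma is based on rejection sampling. The underlying idea, that a bounded likelihood ratio lets one distribution occasionally imitate another, is familiar from privacy amplification by shuffling \cite{BBGN19,FMT21}. Our hard instance borrows the idea of bags from \cite{EKM21} and uses Shamir's secret sharing \cite{Sha79}.

\section{One Batch Versus Optimum}\label{sec:key}

Fix a policy $\pi$ that never selects more than $k$ items. Let
\[
S=S(\pi,\Phi),\qquad x_e=\Pr[e\in S],\qquad V=\favg(\pi)-f(\emptyset).
\]
For $t\in[0,1]$, let $B_t$ contain each item $e$ independently with probability $tx_e$, independently of $\Phi$ and $\pi$. Put $g(t)=\E[F(B_t)]$. Since $F$ is submodular, $g$ is concave \cite{CCPV11}, and $g(0)=0$. Our key lemma says that a random batch of size well below $k/\lambda$ gains as much per item as $\pi$ does.

\begin{lemma}\label{lem:key}
If $p$ is $\lambda$-noisy up to horizon $2k$ and $0<t\le1/(4\lambda)$, then
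\[
g(t)\ \ge\ \frac{tV}{1+11\lambda t}.
\]
\end{lemma}

The obstacle is that the event $e\in S$ may be strongly correlated with the event that $e$ remains useful after the batch. We will test $e$ against many independent copies of the batch at once. An event of probability $x_e$ cannot bias many more than $1/x_e$ such copies. The next lemma supplies the copies.

A \emph{thinned sample} of a set $T$ is a random partial realization $\Phi'_B$, where $\Phi'\sim p$, and $B$ contains each item of $T$ independently with probability $1/\lambda$, independently of $\Phi'$.

\begin{lemma}[Decoupling]\label{lem:dec}
Let $p$ be $\lambda$-noisy up to horizon $2k$, and let $T_1,\dots,T_m$ be disjoint sets of items. There is a joint distribution of $S$ and partial realizations $\Psi_1,\dots,\Psi_m$ such that:
\begin{enumerate}
\item[(a)] $\Psi_1,\dots,\Psi_m$ are independent, and $\Psi_j$ is a thinned sample of $T_j$;
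\item[(b)] for each pair $i\ne j$ with $|T_i\cup T_j|\le k$, the triple $(S,\Psi_i,\Psi_j)$ can be coupled with a run of $\pi$ on $\Phi$ so that $S=S(\pi,\Phi)$, $\Psi_i\sub\Phi_{T_i}$ and $\Psi_j\sub\Phi_{T_j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We keep records $\psi_1,\dots,\psi_m$, initially empty. To \emph{process} an item $a\in T_j$ means to append $(a,\omega)$ to $\psi_j$ with conditional probability $p_a(\omega|\psi_j)/\lambda$ given the past, for each $\omega$, and to change nothing with the remaining probability $1-1/\lambda$.

Suppose that the part of $\Phi$ revealed so far is $\chi$, with $|\chi|<2k$, $\psi_j\sub\chi$ and $a\notin\dom(\chi)$. Then we can process $a$ \emph{by observation}: reveal $\omega=\Phi(a)$, and append $(a,\omega)$ with probability
\[
\frac{p_a(\omega|\psi_j)}{\lambda\,p_a(\omega|\chi)}.
\]
By Definition~\ref{def:noisy}, this is at most $1$, and every $\omega$ that is possible given $\psi_j$ is possible given $\chi$. Given the past, including all coins, $\Phi(a)$ has law $p_a(\cdot|\chi)$. So the transition probabilities are the required ones, and the record remains a subrealization of what has been revealed.

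Run $\pi$. Whenever it selects an item of some $T_j$, process that item by observation. When $\pi$ stops, process the remaining items of all the $T_j$ using fresh randomness. Let $\Psi_j$ be the final records.

For (a), fix partial realizations $\xi_1,\dots,\xi_m$. Let $M_j$ be the probability that a thinned sample of $T_j$ equals $\xi_j$, given that its restriction to the items processed so far equals $\psi_j$. Processing $a\in T_j$ follows exactly the conditional law of a thinned sample at $a$. It therefore preserves the conditional expectation of $M_j$, and it leaves the other $M_i$ unchanged. Hence $\prod_jM_j$ is a martingale, although the order of processing is adaptive. It starts at the product of the desired probabilities and ends at $\1[\Psi_j=\xi_j\text{ for all }j]$.

For (b), after $\pi$ stops, process the remaining items of $T_i\cup T_j$ by observation instead. At most $2k$ items are revealed in total, so this is possible. The law of $(S,\Psi_i,\Psi_j)$ is unchanged.
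\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $s=\lambda t\le1/4$. For any fixed set $T$, consider selecting $T$ and then running $\pi$. By \eqref{eq:as} and \eqref{eq:sum},
\[
V\le F(T)+\E\sum_{e\in S}\Delta(e|\Phi_T).
\]
Now take $T=B_{2s}$. Since $\E|T|\le2sk$, we have $\Pr[|T|\le k]\ge1-2s$. Multiplying by $\1[|T|\le k]$ and averaging gives
\begin{equation}\label{eq:start}
(1-2s)V\ \le\ g(2s)+\sum_e\E\big[\1[e\in S,\,|T|\le k]\,\Delta(e|\Phi_T)\big].
\end{equation}
Order the items by nondecreasing $x_e$, and let $E_e$ be the set of items before $e$. We claim that
\begin{equation}\label{eq:item}
\E\big[\1[e\in S,\,|T|\le k]\,\Delta(e|\Phi_T)\big]\ \le\ \frac{x_e}{1-s}\,\E\big[\Delta(e|\Phi_{B_t\cap E_e})\big].
\end{equation}

To prove the claim, assume $x_e>0$ and let $m=\lfloor1/(sx_e)\rfloor\ge4$. Independently for each $a\in E_e$, put $a$ in at most one of the sets $T_1,\dots,T_m$, choosing each with probability $sx_a$. This is possible because $x_a\le x_e$. Given these sets, draw $S,\Psi_1,\dots,\Psi_m$ by Lemma~\ref{lem:dec}. Each $\Psi_j$ is then distributed as $\Phi_{B_t\cap E_e}$. Fix $y\ge0$ and put
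\[
I_j=\1[\Delta(e|\Psi_j)>y],\qquad \bar I=\frac1m\sum_jI_j,\qquad q=\E I_j=\Pr[\Delta(e|\Phi_{B_t\cap E_e})>y].
\]
For $i\ne j$, the set $T_i\cup T_j$ is distributed as $T\cap E_e$. By \eqref{eq:as} and Lemma~\ref{lem:dec}(b),
\begin{align*}
\Pr[e\in S,\ |T|\le k,\ \Delta(e|\Phi_T)>y]
&\le\Pr[e\in S,\ |T_i\cup T_j|\le k,\ \Delta(e|\Phi_{T_i\cup T_j})>y]\\
&\le\E\big[\1[e\in S]\,I_iI_j\big].
\end{align*}
The average of $I_iI_j$ over pairs $i\ne j$ is at most $\bar I^2$. Therefore
\begin{equation}\label{eq:tail}
\Pr[e\in S,\ |T|\le k,\ \Delta(e|\Phi_T)>y]\ \le\ qx_e+\E(\bar I^2-q)_+ .
\end{equation}

Next we bound the variance of $\bar I$. Let $h(A)$ be the probability that $\Delta(e|\Psi)>y$ for a thinned sample $\Psi$ of $A$. By \eqref{eq:as}, $h$ is nonincreasing in $A$. By Lemma~\ref{lem:dec}(a), $\E[I_iI_j]=\E[h(T_i)h(T_j)]$. Given $T_i$, the set $T_j$ contains each $a\in E_e\setminus T_i$ independently with probability $sx_a/(1-sx_a)$, so $\E[h(T_j)\mid T_i]$ is nondecreasing in $T_i$. Under a product measure, a nonincreasing and a nondecreasing function have nonpositive covariance \cite{Har60}. Thus $\E[I_iI_j]\le q^2$, and $\mathrm{Var}(\bar I)\le q(1-q)/m$.

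The identity $(\bar I-q)^2-(1-q)(\bar I^2-q)=q(1-\bar I)^2$ now gives $\E(\bar I^2-q)_+\le q/m$ when $q<1$, and this is trivial when $q=1$. Since $1/m\le sx_e/(1-s)$, the right side of \eqref{eq:tail} is at most $qx_e/(1-s)$. Integrating over $y$ proves \eqref{eq:item}.

Adding the items of $B_t$ in order shows that $g(t)=\sum_etx_e\E[\Delta(e|\Phi_{B_t\cap E_e})]$. By concavity, $g(2s)\le2s\,g(t)/t$. So \eqref{eq:start} and \eqref{eq:item} give
\[
(1-2s)V\le\Big(2s+\frac1{1-s}\Big)\frac{g(t)}t\le\Big(1+\frac{10s}3\Big)\frac{g(t)}t .
\]
For $s\le1/4$ we have $1+10s/3\le(1-2s)(1+11s)$, which finishes the proof.
\end{proof}

We will use pipage rounding in the following form \cite{CCPV11}. If $F$ is monotone submodular and a vector lies in a matroid polytope, then some independent set has value at least the expected value of a set sampled independently according to that vector.

\begin{corollary}\label{cor:matroid}
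Let $p$ be $\lambda$-noisy up to horizon $2k$, and let $\pi$ always select an independent set of a matroid of rank $k$. Then some fixed independent set $A$ has $\E f(\Phi_A)\ge\favg(\pi)/(15\lambda)$.
\end{corollary}
\begin{proof}
The vector $x/(4\lambda)$ lies in the matroid polytope, and $g(1/(4\lambda))\ge V/(15\lambda)$ by Lemma~\ref{lem:key}.
\end{proof}

\section{Semi Adaptive Maximization under Noise}

Algorithm~\ref{alg:batch} fills each batch greedily according to semi-adaptive values. It is the policy of \cite{EKM21} with the information gap test replaced by a counter. As in that paper, we assume access to semi-adaptive values. At most $nk$ of them are evaluated.

\begin{algorithm}[H]
\caption{Batch Greedy Policy $\pi_b$ \cite{CK13}}\label{alg:batch}
\begin{algorithmic}[1]
\Require Ground set $E$, budget $k\le n$, batch size $b$, prior $p$, utility $f$
\State $\psi\gets\emptyset$
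\While{$|\psi|<k$}
\State $A\gets\emptyset$
\While{$|A|<\min\{b,\,k-|\psi|\}$}
\State add to $A$ an item $e\notin A\cup\dom(\psi)$ that maximizes $F_\psi(A\cup\{e\})-F_\psi(A)$
\EndWhile
\State query $A$ and set $\psi\gets\psi\cup\Phi_A$
\EndWhile
\end{algorithmic}
\end{algorithm}

\subsection{Performance}
For a policy $\pi^*$ with $S^*=S(\pi^*,\Phi)$, define
\[
V(\psi)=\E[f(\psi\cup\Phi_{S^*})\mid\psi\sub\Phi]-f(\psi),\qquad \kappa(\psi)=\E[\,|S^*|\mid\psi\sub\Phi].
\]

\begin{lemma}\label{lem:batch}
Let $p$ be $\lambda$-noisy up to horizon $3k$, let $|S^*|\le k$ always, and let $|\psi|\le k$. A greedy batch $A$ of $b$ items, or of all remaining items if fewer remain, satisfies
\[
F_\psi(A)\ \ge\ \frac{b\,V(\psi)}{\big(\sqrt{\kappa(\psi)}+\sqrt{15\lambda b}\,\big)^2}.
\]
\end{lemma}
\begin{proof}
Write $V=V(\psi)$ and $\kappa=\kappa(\psi)$, and assume $\kappa>0$. The posterior given $\psi$ is $\lambda$-noisy up to horizon $2k$, and the utility $f(\psi\cup\cdot)$ satisfies \eqref{eq:as} under it. Apply Lemma~\ref{lem:key} to $\pi^*$ in this instance, where $\pi^*$ looks up the outcomes of $\dom(\psi)$ for free. For every $t>0$, with $t'=\min\{t,1/(4\lambda)\}$, we get $g(t')\ge V/(1/t+15\lambda)$.

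Greedy gains are nonincreasing, so every item adds at most $F_\psi(A)/b$ to $A$. Hence $F_\psi(B)\le(1+|B|/b)F_\psi(A)$ for every set $B$, and $g(t')\le(1+t\kappa/b)F_\psi(A)$. For $t=\sqrt{b/(15\lambda\kappa)}$, the product $(1/t+15\lambda)(1+t\kappa/b)$ equals $(\sqrt{\kappa/b}+\sqrt{15\lambda})^2$.
\end{proof}

\begin{theorem}\label{thm:max}
Let $p$ be $\lambda$-noisy up to horizon $3k$. For every policy $\pi^*$ that selects at most $k$ items,
\[
\favg(\pi_b)\ \ge\ \Big(1-\exp\Big(-\big(1+\sqrt{15\lambda b/k}\,\big)^{-2}\Big)\Big)\favg(\pi^*).
\]
\end{theorem}
\begin{proof}
Let $\Psi$ be the history at the start of a round with $b'\le b$ items. By adaptive monotonicity, $\E V(\Psi)\ge\favg(\pi^*)-\E f(\Psi)$. By Lemma~\ref{lem:batch}, the round gains at least $\beta\,\E V(\Psi)$ in expectation, where $\beta=b'/(\sqrt k+\sqrt{15\lambda b})^2$. So the gap $\favg(\pi^*)-\E f(\Psi)$ after the round is at most $1-\beta$ times the gap before it. The initial gap is at most $\favg(\pi^*)$, and the batch sizes sum to $k$.
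\end{proof}

\subsection{Query Complexity}

\begin{corollary}\label{cor:rounds}
Let $p$ be $\lambda$-noisy up to horizon $3k$, and let $0<\eps<1$.
\begin{enumerate}
\item[(a)] Batch greedy achieves $1-1/e-\eps$ in $O(\lambda/\eps^2)$ rounds.
\item[(b)] For every $r\le k$, batch greedy achieves $\Omega(\min\{1,r/\lambda\})$ in at most $r$ rounds.
\item[(c)] With unlimited computation, $O(\lambda/\eps)$ rounds suffice for $1-1/e-\eps$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $b=\lfloor\eps^2k/(60\lambda)\rfloor$. If $b\ge1$, Theorem~\ref{thm:max} gives a ratio of at least $1-e^{-(1-\eps)}\ge1-1/e-\eps$. If $b=0$, then $k=O(\lambda/\eps^2)$, and the sequential greedy policy $\pi_1$ achieves $1-1/e$ \cite{GK11}. For (b), take $b=\lceil k/r\rceil$.

For (c), take $b=\lfloor\eps k/(11\lambda)\rfloor$, again using $\pi_1$ if $b=0$. In each round select the best batch of the prescribed size $b'\le b$. By Lemma~\ref{lem:key} with $t=b'/k$ and pipage rounding, it gains at least $b'V(\psi)/((1+\eps)k)$. Conclude as in Theorem~\ref{thm:max}.
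\end{proof}

\section{Semi Adaptive Minimum Cost Coverage under Noise}

For coverage, $\pi_b$ keeps selecting greedy batches until $f(\psi)=Q$. The conditional cost $\kappa(\psi)$ of the optimum may be much larger than its mean. We handle this with the threshold stopping idea of \cite{EKM21}.

\begin{theorem}\label{thm:cover}
Let $p$ be $\lambda$-noisy up to every horizon. Let $\eta\in(0,Q]$ be such that $f(\psi)>Q-\eta$ implies $f(\psi)=Q$. Let $\pi^*$ always reach $Q$, and put $c^*=\cavg(\pi^*)$. Then $\pi_b$ always reaches $Q$, its expected number of rounds is at most $(4c^*/b+60\lambda)\log_2(2nQ/\eta)$, and
\[
\cavg(\pi_b)\le(4c^*+60\lambda b)\log_2(2nQ/\eta).
\]
\end{theorem}
\begin{proof}
We have $f\le Q$, and $\E f(\Phi_{S^*\cup A})\ge Q$ for every fixed set $A$. Hence $f(\Phi_{S^*\cup A})=Q$ always. It follows that $\pi_b$ reaches $Q$, and that $V(\psi)=Q-f(\psi)$.

For $f(\psi)<Q$, let $G(\psi)$ be the expected gain of the next batch. Then
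\[
Q\ge G(\psi)\ge\max_e\Delta(e|\psi)\ge V(\psi)/n\ge\eta/n .
\]
Lemma~\ref{lem:batch} with $k=n$ gives $V(\psi)\le(2\kappa(\psi)/b+30\lambda)G(\psi)$.

Fix $\tau>0$. Let $\Psi^\tau$ be the first history between rounds at which $f=Q$ or $G\le\tau$. Its possible values partition the realizations, so $\E\kappa(\Psi^\tau)=c^*$. Therefore $\E V(\Psi^\tau)\le(2c^*/b+30\lambda)\tau$. The sum of $G$ over all rounds from $\Psi^\tau$ on has expectation $\E V(\Psi^\tau)$, and every round with $G\in(\tau/2,\tau]$ is among them. So the expected number of such rounds is at most $4c^*/b+60\lambda$. At most $\log_2(2nQ/\eta)$ intervals $(\tau/2,\tau]$ cover $[\eta/n,Q]$, and each round costs at most $b$.
\end{proof}

If $c^*\ge\lambda$, any $b=\Theta(c^*/\lambda)$ gives cost $O(c^*\log(nQ/\eta))$ in $O(\lambda\log(nQ/\eta))$ expected rounds. If $c^*<\lambda$, the sequential greedy policy already has both guarantees \cite{EKM21}.

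\section{Hardness}\label{sec:hard}

We first note that the gap in Corollary~\ref{cor:matroid} must be polynomial in $\lambda$. The short proof is in Appendix~\ref{app:one}.

\begin{proposition}\label{prop:one}
For every $\lambda\ge2$ there is a maximization instance with binary outcomes, $\lambda$-noisy up to every horizon, on which every one-round policy has approximation ratio $O(1/\sqrt\lambda)$.
\end{proposition}

The main result of this section shows that Corollary~\ref{cor:rounds} has the right dependence on $\lambda$, up to a logarithm.

\begin{theorem}\label{thm:hard}
For every $\rho\in(0,1)$ there is $c>0$ such that the following holds for all large $\lambda$. There is an adaptive monotone submodular instance with budget $k=\lceil\lambda^3\rceil$, whose prior is $\lambda$-noisy up to horizon $3k$, on which every policy with at most $c\lambda/\log\lambda$ rounds has value at most $\rho\,\favg(\pi^*)$.
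\end{theorem}

The instance hides a path in a binary tree. The subtrees hanging off the path are bags that soon stop paying, and nearly all the value lies at the end of the path. The difficulty is to satisfy \eqref{eq:as} on every partial realization, including those in which the noise points the wrong way. For this, we turn a subtree into a bag once it has been accused often enough, rightly or not, and we account in advance for future false accusations. Secret shares let us end this accounting after $O(k)$ items.

\paragraph{Parameters.} Let $u=\rho/100$ and
\[
\delta=\frac1{\lambda+1},\quad N=\Big\lceil\frac ku\Big\rceil,\quad L=\Big\lfloor\frac{u^3\lambda}{10}\Big\rfloor,\quad w=\Big\lceil\frac{\delta N}{uL}\Big\rceil,\quad M=6Lw,\quad\zeta=\frac{2u}N .
\]
As $\lambda\to\infty$, we have $w\sim10\lambda/u^5$ and $LM\sim0.6uk$. Hence, for large $\lambda$,
\begin{equation}\label{eq:par}
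LM\le uk,\qquad\frac{2\delta}{Lw}\le\zeta,\qquad Le^{-3w/4}\le\zeta,\qquad L\lambda^{-w}\le\zeta .
\end{equation}

\paragraph{The prior.} Take a complete binary tree of depth $L$ with $k$ items at each leaf. Every internal node has a \emph{correct child}, chosen uniformly and independently. Let $Z$ denote all these choices. Following correct children from the root $z_0$ gives the \emph{true path} $z_0,z_1,\dots,z_L$. Let $\bar z_i$ be the sibling of $z_i$. The outcome of an item has four parts.
\begin{enumerate}
\item A uniform \emph{index} $I\in\{1,\dots,L\}$. Let $a$ be the item's ancestor at depth $I-1$.
\item A \emph{vote} at $a$, which \emph{accuses} the correct child of $a$ with probability $\delta$, and otherwise accuses the other child.
\item An independent bit, equal to $1$ with probability $\delta$. If it is $1$, the outcome also accuses all nodes of depth $I$ that are not children of $a$.
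\item A \emph{share}. Encode $Z$ in a large finite field, and take one uniformly random polynomial of degree less than $N$ with this constant term. Each item's share is its value at a distinct nonzero point.
\end{enumerate}
Given $Z$, the first three parts are independent across items and independent of the shares. Any $N-1$ shares are uniform and independent of $Z$ and of the other parts, while any $N$ shares determine $Z$ \cite{Sha79}. So conditioning on at most $N-2$ outcomes affects only the probability of the next vote, which stays in $[\delta,1-\delta]$. The prior is therefore $\lambda$-noisy up to horizon $N-1\ge3k$.

The third part ensures the following property.
\begin{itemize}
\item[(P)] Given $Z$, for every item, $I$ is uniform, and the indicator $X$ that $z_I$ is accused is Bernoulli$(\delta)$ and independent of $I$.
\end{itemize}

\paragraph{The utility.} Let $W_\psi(v)$ be the number of outcomes in $\psi$ that accuse $v$. Call $v$ \emph{full} if each index occurs at least $3w$ times among the items of $\psi$ below $v$. Ancestors of full nodes are full. By a Chernoff bound and \eqref{eq:par}, $M$ independent uniform indices fail to fill a node with probability at most $\zeta$.

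The definition of $f$ averages over an auxiliary \emph{scenario}, made of the following independent variables: a uniform threshold $\Theta\in\{1,\dots,w\}$; offsets $G_1,\dots,G_L$ with $\Pr[G_i=j]=2^{-j-1}$ for $j\ge0$; and pairs $(I_s,X_s)_{s\ge1}$ distributed as in (P). Fix a scenario and $\psi$ with $|\psi|\le2N$. A node $v$ of depth $i\ge1$ is \emph{rejected} if
\begin{equation}\label{eq:rej}
W_\psi(v)+G_i+\#\{s\le3N-|\psi|:\ I_s=i,\ X_s=1\}\ \ge\ \Theta .
\end{equation}
A node is \emph{clear} if neither it nor any ancestor is rejected. The root is always clear. Let $\tau_\psi(v)$ be the least $s\ge0$ such that adding the indices $I_1,\dots,I_s$ below $v$ would make $v$ full, and let $\hat\tau_\psi=\min\{\tau_\psi,M\}$.

Given $Z$, let $J_\psi$ be the least $i$ such that $z_i$ is rejected, or $L+1$ if there is none. Define
\[
r_\psi(j)=\sum_{i=1}^{j}\hat\tau_\psi(\bar z_i)+\hat\tau_\psi(z_j)\quad(1\le j\le L),\qquad
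r_\psi(L+1)=\sum_{i=1}^{L}\hat\tau_\psi(\bar z_i)+M+k-n_\psi,
\]
where $n_\psi$ counts the items of $\psi$ at the leaf $z_L$. Let $R_Z(\psi)$ be the average of $r_\psi(J_\psi)$ over scenarios, and let $R(\psi)=\E[R_Z(\psi)\mid\psi\sub\Phi]$. One should think of $R(\psi)$ as the value still available. Finally, put
\[
\Lambda(t)=\min\{1,(2-t/N)_+\},\qquad\sigma_t=\frac{2k}N\1[t<N]+4\zeta(2N-t)_+,
\]
\[
f(\psi)=R(\emptyset)-\Lambda(|\psi|)\,R(\psi)+\sum_{t=0}^{|\psi|-1}\sigma_t ,
\]
where the middle term is $0$ for $|\psi|\ge2N$.

To describe the marginals, let $v(e,\psi)$ be the deepest full node above the item $e$, or the root if there is none. Define
\[
C(e|\psi)=\Pr_{\text{scenario}}[v(e,\psi)\text{ is clear}],\qquad D_Z(e|\psi)=C(e|\psi)\,\1[v(e,\psi)\text{ is on the true path}].
\]
The next two lemmas are proved in Appendix~\ref{app:valid}.

\begin{lemma}\label{lem:valid}
The function $f$ is nonnegative, adaptive monotone and adaptive submodular, and $f(\emptyset)=0$. For $|\psi|<k$ and $e\notin\dom(\psi)$,
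\[
-\zeta\ \le\ \Delta(e|\psi)-\E[D_Z(e|\psi)\mid\psi\sub\Phi]\ \le\ 18u .
\]
\end{lemma}

\begin{lemma}\label{lem:clear}
Let $\Psi$ be the history of a policy after exactly $t\le k$ selections. Over the realization and an independent scenario, $\Pr[J_\Psi=L+1]\ge1-4u$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We first describe a good sequential policy. It walks down from the root. At a node of depth $i-1$ it selects $M$ new items below that node, and moves to the child accused less often by the votes of index $i$. A step is wrong with probability at most $\zeta+(4\delta)^{3w/2}$, so the walk reaches $z_L$ with probability $1-o(1)$. The policy spends its remaining $k-LM$ selections at the leaf it reached. For an item $e$ at $z_L$, $D_Z(e|\psi)$ is at least the probability over scenarios that $J_\psi=L+1$. By \eqref{eq:sum} and Lemmas~\ref{lem:valid} and~\ref{lem:clear},
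\[
\favg(\pi^*)\ge(k-LM)(1-4u-o(1))\ge k/2 .
\]

Now let $\pi$ be any policy with budget $k$, and order the items of each batch arbitrarily. By \eqref{eq:sum} and Lemma~\ref{lem:valid},
\[
\favg(\pi)\le18uk+\E\sum_jD_Z(e_j|\psi_{j-1}).
\]
An item below $\bar z_i$ contributes at most $1$ to the sum, and contributes $0$ once $\bar z_i$ is full. Given $Z$, the indices of the successive items selected below $\bar z_i$ are independent and uniform. So these items contribute at most $M+k\zeta\le2M$ in expectation. Summing over $i$ gives
\begin{equation}\label{eq:ub}
\favg(\pi)\le20uk+k\Pr[\pi\text{ selects an item at }z_L].
\end{equation}

Let $d=\lceil3\log_2k\rceil$, and suppose that $\pi$ has $r\le L/d$ rounds. After each round, reveal to $\pi$ the correct child of every internal node above a selected item. From this information $\pi$ can simulate its outcomes, since it sees fewer than $N$ shares. Let $z_\ell$ be the first node of the true path with no selected item below it. Nothing in its subtree has been revealed, so the true path continues uniformly at random from $z_\ell$. If $\ell+d\le L$, the next batch contains an item below $z_{\ell+d}$ with probability at most $k2^{-d}\le k^{-2}$. If it contains none, $\ell$ grows by at most $d$. Initially $\ell=0$, so the probability in \eqref{eq:ub} is at most $r/k^2\le1/k$.

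Thus $\favg(\pi)\le21uk\le\rho\,\favg(\pi^*)$. Finally, $L/d=\Omega(\rho^3\lambda/\log\lambda)$.
\end{proof}

\section{Conclusion}
We showed that the noise level bounds the number of rounds needed in adaptive submodular maximization. For priors that are $\lambda$-noisy up to horizon $3k$ and fixed $\eps$, $O(\lambda)$ batches of a fixed size achieve $1-1/e-\eps$, and $\Omega(\lambda/\log\lambda)$ batches are needed for any constant ratio. The prior in Theorem~\ref{thm:hard} is noisy far beyond what a policy can observe, but not up to every horizon, and its outcome set is large. We do not know whether fewer rounds suffice for priors that are noisy up to every horizon, or for noisy binary tests. It also remains to locate the one-round gap between $\sqrt\lambda$ and $\lambda$.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Proposition~\ref{prop:one}}\label{app:one}
Let $k=\lceil\lambda\rceil$, and take $q=\lceil\sqrt\lambda\rceil$ classes of $k$ items each. One uniformly random class $c$ has $\theta_c=1/(2\lambda)$, and the others have $\theta_c=1/2$. Given $\theta$, the items of class $c$ return $1$ independently with probability $\theta_c$, and return $0$ otherwise. This prior is $\lambda$-noisy up to every horizon. Define
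\[
f(\psi)=\sum_{c}\1[\text{class $c$ has returned a $1$ in }\psi]\;\E[1/\theta_c\mid\psi\sub\Phi].
\]
By the tower rule, $\Delta(e|\psi)=1$ for a new item whose class has not returned a $1$, and $\Delta(e|\psi)=0$ otherwise. So \eqref{eq:as} holds.

With probability at least $1/2$, the first $k-1$ items of the special class all return $0$. Hence a policy that always takes the next item of a class without a $1$ has value at least $k/2$. A fixed set with $n_c$ items in class $c$ has value at most $\sum_c\E\min\{n_c,1/\theta_c\}\le2q+k/q=O(\sqrt\lambda)$. \qed

\subsection{Proofs of Lemmas~\ref{lem:valid} and~\ref{lem:clear}}\label{app:valid}
Throughout, $t=|\psi|<2N$, and $\psi'$ extends $\psi$ by one item. We begin with three auxiliary lemmas. The first shows that one more observation can raise the relevant quantities only slightly.

\begin{lemma}\label{lem:step}
For every node $v$ and every $Z$, with probabilities taken over scenarios,
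\[
\Pr[v\text{ is clear for }\psi']\le\Pr[v\text{ is clear for }\psi]+\zeta,\qquad R_Z(\psi')\le R_Z(\psi)+2k\zeta .
\]
Moreover, $0\le R_Z\le2k$.
\end{lemma}
\begin{proof}
Call $v$ \emph{almost clear} if it is clear for $\psi$ when the last pair, $s=3N-t$, is omitted from \eqref{eq:rej}. Since $W_{\psi'}\ge W_\psi$, a node that is clear for $\psi'$ is almost clear. We show that $v$ is almost clear but not clear for $\psi$ with probability at most $\zeta$.

Let $Y_i$ be the left side of \eqref{eq:rej}, without the last pair, for the node of depth $i$ on the path to $v$. Since $G_i$ is geometric and independent of everything else,
\[
\Pr\big[Y_i>\max_{j\ne i}Y_j\big]\ge\tfrac12\Pr\big[Y_i\ge\max_{j\ne i}Y_j\big].
\]
The events on the left are disjoint, so the expected number of maximizers is at most $2$. The last pair therefore raises the maximum with probability at most $2\delta/L$. The status of $v$ changes only if, in addition, $\Theta$ equals the new maximum. The total probability is at most $2\delta/(Lw)\le\zeta$, which proves the first inequality.

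In each scenario, $\hat\tau_\psi$ is nonincreasing in $\psi$, and is no larger at a node than at its children. Thus $r_\psi(j)$ is nonincreasing in $\psi$ and nondecreasing in $j$, and it lies in $[0,(L+1)M+k]\subseteq[0,2k]$. Also $r_\psi(j+1)-r_\psi(j)\le a_j$, where $a_j=2M$ for $j<L$ and $a_L=M+k$. Hence
\[
r_{\psi'}(J_{\psi'})-r_\psi(J_\psi)\le\sum_{j=1}^La_j\,\1[J_\psi\le j<J_{\psi'}].
\]
If $J_\psi\le j<J_{\psi'}$, then $z_j$ is almost clear but not clear for $\psi$. Since $\sum_ja_j\le2k$, the second inequality follows.
\end{proof}

For $e\notin\dom(\psi)$, define $\partial_Z(e|\psi)=R_Z(\psi)-\E[R_Z(\psi\cup\Phi_{\{e\}})\mid Z,\ \psi\sub\Phi]$.

\begin{lemma}\label{lem:drift}
We have $\max\{0,D_Z(e|\psi)-\zeta\}\le\partial_Z(e|\psi)\le D_Z(e|\psi)$.
\end{lemma}
\begin{proof}
Fix $Z$ and let $\psi'=\psi\cup\Phi_{\{e\}}$. By (P), we may couple the outcome of $e$ with the scenario for $\psi$ so that its pair $(I,X)$ is $(I_1,X_1)$. For $\psi'$ we use the same scenario with the first pair deleted, which is independent of the outcome of $e$. The left side of \eqref{eq:rej} is then the same for $\psi$ and $\psi'$ at each $z_i$. Consequently
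\begin{equation}\label{eq:sameJ}
J_{\psi'}=J_\psi=:J .
\end{equation}

Call the nodes whose $\hat\tau$ appears in $r_\psi(J)$ the \emph{bags}. Suppose that a node $a$ is not above $e$. Then $\hat\tau_{\psi'}(a)$ is the same function of $I_2,\dots,I_{M+1}$ as $\hat\tau_\psi(a)$ is of $I_1,\dots,I_M$. The variable $J$ is symmetric in the first $3N-t\ge M+1$ pairs. So $\E[\1[J=j]\,\hat\tau_{\psi'}(a)]=\E[\1[J=j]\,\hat\tau_\psi(a)]$ for every $j$, and $a$ contributes nothing to $\partial_Z$. If $a$ is above $e$, then $\hat\tau_\psi(a)-\hat\tau_{\psi'}(a)=\1[1\le\tau_\psi(a)\le M]$.

Let $i_e$ be the first depth at which the path to $e$ leaves the true path, with $i_e=L+1$ if $e$ is at $z_L$. Put $i=\min\{i_e,J\}$. If $i\le L$, exactly one bag lies above $e$, namely its ancestor $a$ at depth $i$. If $i=L+1$, no bag lies above $e$, and the term $-n_\psi$ drops by one. Therefore
\[
\partial_Z(e|\psi)=\Pr\big[\,i=L+1,\ \text{or }\ i\le L\text{ and }1\le\tau_\psi(a)\le M\,\big].
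\]
Removing the condition $\tau_\psi(a)\le M$ raises this probability by at most $\zeta$, because the condition fails only if $I_1,\dots,I_M$ would not fill an empty node. The remaining event says that $i$ exceeds the depth of $v(e,\psi)$. Equivalently, $v(e,\psi)$ is on the true path and is clear. This has probability $D_Z(e|\psi)$.
\end{proof}

Let $D(e|\psi)$ and $\partial(e|\psi)$ be the averages of $D_Z(e|\psi)$ and $\partial_Z(e|\psi)$ over the posterior of $Z$ given $\psi$.

\begin{lemma}\label{lem:post}
If $|\psi'|<2N$ and $e\notin\dom(\psi')$, then $D(e|\psi')\le D(e|\psi)+2\zeta$.
\end{lemma}
\begin{proof}
The node $v(e,\psi')$ equals $v=v(e,\psi)$ or lies below it. So Lemma~\ref{lem:step} gives $C(e|\psi')\le C(e|\psi)+\zeta$, and also $D_Z(e|\psi')\le D_Z(e|\psi)+\zeta$ for every $Z$. If $t\ge N$, then $\psi$ determines $Z$, and we are done.

Let $t<N$. Since $D(e|\psi')\le C(e|\psi')$, it suffices to show that $D(e|\psi)\ge C(e|\psi)-\zeta$. This is immediate if $v$ is the root or $C(e|\psi)=0$. Otherwise, consider a non-root node $a$ on the path to $v$. We have $W_\psi(a)<w$, or else $a$ would be rejected in every scenario. Since $v$ is full, there are at least $3w$ votes at the parent of $a$. So the votes against the sibling of $a$ outnumber those against $a$ by at least $w$.

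With fewer than $N$ shares, only the votes carry information about $Z$, and the posterior factorizes over the internal nodes. Each vote has likelihood ratio $(1-\delta)/\delta=\lambda$. Hence $a$ is the wrong child with posterior probability at most $\lambda^{-w}$. By a union bound, $v$ is off the true path with posterior probability at most $L\lambda^{-w}\le\zeta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
All marginals vanish at partial realizations of size at least $2N$. For $t<2N$ and $e\notin\dom(\psi)$, the tower rule gives $\E[R(\psi\cup\Phi_{\{e\}})\mid\psi\sub\Phi]=R(\psi)-\partial(e|\psi)$. Therefore
\begin{equation}\label{eq:marg}
\Delta(e|\psi)=\Lambda(t+1)\,\partial(e|\psi)+\frac{2k\,\1[t<N]+R(\psi)\,\1[t\ge N]}N+4\zeta(2N-t).
\end{equation}
All three terms are nonnegative, so $f$ is adaptive monotone.

For adaptive submodularity, it suffices to compare $\psi$ with $\psi'$ when $|\psi'|<2N$ and $e\notin\dom(\psi')$. By Lemmas~\ref{lem:drift} and~\ref{lem:post}, and because $\Lambda$ is nonincreasing, the first term of \eqref{eq:marg} rises by at most $3\zeta$. The second term does not rise if $t<N$, because $R\le2k$. If $t\ge N$, then $Z$ is determined, and by Lemma~\ref{lem:step} the second term rises by at most $2k\zeta/N\le\zeta$. The third term falls by $4\zeta$. Hence $\Delta(e|\psi')\le\Delta(e|\psi)$.

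Clearly $f(\emptyset)=0$, and $f\ge0$ at sizes at least $2N$. The value $R_Z(\emptyset)$ does not depend on $Z$, so Lemma~\ref{lem:step} gives $R(\psi)\le R(\emptyset)+2k\zeta t$ for $t<2N$. In this range $\sum_{s<t}\sigma_s\ge4\zeta Nt\ge2k\zeta t$, so $f(\psi)\ge0$.

Finally, for $t<k$ we have $\Lambda(t+1)=1$, and the last two terms of \eqref{eq:marg} sum to at most $2k/N+8\zeta N\le18u$. Lemma~\ref{lem:drift} now gives the stated bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clear}]
By \eqref{eq:sameJ}, selecting an item does not change the law of $J$. So it suffices to treat $\Psi=\emptyset$. In that case $J\le L$ exactly when $\Theta\le Y:=\max_i(G_i+U_i)$, where $U_i$ is binomial with mean $\mu=3N\delta/L\le3uw$. We have $\E[(3/2)^{G_i}]=2$ and $\E[(3/2)^{U_i}]\le e^{\mu/2}$. By Jensen's inequality,
\[
\E Y\le\frac{\ln(2L)+\mu/2}{\ln(3/2)}\le2.5\ln(2L)+3.75uw .
\]
Hence $\Pr[J\le L]\le\E Y/w\le4u$ for large $\lambda$.
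\end{proof}

\end{document}
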